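\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb E}\def\bbR{\mathbb R}\def\bbS{\mathbb S}
\def\cQ{\mathcal Q}\def\cP{\mathcal P}\def\cS{\mathcal S}\def\cV{\mathcal V}
\def\cC{\mathcal C}\def\cM{\mathcal M}\def\cY{\mathcal Y}
\def\fR{\mathfrak R}\def\bq{\mathbf q}\def\bp{\mathbf p}
\def\sK{\mathsf K}\def\sW{\mathsf W}\def\sD{\mathsf D}
\def\eps{\varepsilon}\def\de{\,\mathrm d}\def\la{\langle}\def\ra{\rangle}
\def\half{\tfrac12}

\title{An Additive Transform for Orthogonally Invariant\\ Random Hamiltonians}
\author{Claude}
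\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sum of any fixed number of Hamiltonians on a high-dimensional sphere, each rotated by an independent Haar matrix. The summands are arbitrary, apart from being bounded and Lipschitz at the mean-field scale. The free energy of such a sum is known to be subadditive. We determine its limit at every temperature, along subsequences on which each summand converges in a suitable sense. Each summand has a set of phases, and each phase has an $R$-transform, which is a function of the overlap distribution. The transforms add inside a Parisi-type formula, which is then maximized over the choice of phases. We apply the formula to orthogonally invariant tensor spin glasses with bounded injective norms. We also find the sharp radius at which the neighborhoods of finitely many arbitrary, independently rotated subsets of the sphere begin to intersect.
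\end{abstract}

\section{A General Additivity Result}

The spectrum of a sum of large, independent, rotation invariant matrices is found by adding their $R$-transforms \cite{Voi}. This paper gives a rule of the same kind for free energies, with quadratic forms replaced by Lipschitz functions.

Let $\bbS_N\subseteq\bbR^N$ be the sphere of radius $\sqrt N$, with uniform probability measure $\omega_N$. Given deterministic functions $f_1,\dots,f_k$ on $\bbS_N$ and independent Haar matrices $O_i\in O(N)$, set
\begin{equation}\label{eq:H}
H(x)=\sum_{i=1}^k f_i(O_ix),\qquad F(H)=\frac1N\E\log\int e^{H}\de\omega_N .
\end{equation}
Every sum of $k$ independent $O(N)$-invariant Hamiltonians is a mixture of such models. Sellke \cite{Sel} proved that
\begin{equation}\label{eq:sub}
F(H)\le F(f_1)+\dots+F(f_k).
\end{equation}
For matrices he related his inequality to free convolution, and he suggested that a counterpart for tensors would need a theory of free probability for tensors. Our aim is the asymptotic identity behind \eqref{eq:sub}.

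We describe a summand by its response to a family of random linear fields. Let $\cQ$ be the set of bounded, non-decreasing, right-continuous paths $q:[0,1)\to\bbR_{\ge0}$, with the $L^1$ topology. Write $q(1)=q(1-)$ and $\la p,q\ra=\int_0^1pq$. A \emph{step path} takes finitely many values and has $q(0)=0$. Let $\fR$ be the Ruelle probability cascade whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$. Given $\fR$, let $h(\alpha)\in\bbR^N$ have independent centered Gaussian coordinates with covariance $q(\alpha\wedge\alpha')$. The \emph{profile} of a finite measure $\mu$ on $\bbS_N$ is
\[
\psi_\mu(q)=\frac1N\E\log\int e^{\Gamma_q}\de\mu,\qquad
\Gamma_q(x)=\log\int e^{h(\alpha)\cdot x-Nq(1)/2}\,\fR(\mathrm d\alpha).
\]
The expectation is over $\fR$ and $h$ only. For a function $f$ we write $\psi_f$ for the profile of $e^f\omega_N$. Profiles are $\half$-Lipschitz, and their convergence is understood pointwise.

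A \emph{phase} of a sequence $f=(f_N)$ is a finite concave function on $\cQ$ which is the limit of the profiles of $1_{A_N}e^{f_N}\omega_N$ for some Borel sets $A_N$. We call $f$ \emph{convergent} if every finite subsequential limit of profiles of such restrictions is also attained as a limit along the whole sequence. By sequential compactness of Kuratowski convergence, every sequence has a convergent subsequence.

Next let $\cP=\{p\in\cQ:p(1)<1\}$, viewed as the set of quantile functions of overlap distributions. Define
\[
\zeta_p(r)=|\{u:p(u)\le r\}|,\qquad \chi_p(r)=\int_r^1\zeta_p,\qquad
\cS(p)=\frac12\int_0^1\Big(\frac1{\chi_p(r)}-\frac1{1-r}\Big)\de r .
\]
Thus $\cS$ is the entropy term of the Crisanti--Sommers formula \cite{CS}. The \emph{$R$-transform} of a limiting profile $\psi$ is
\begin{equation}\label{eq:R}
R_\psi(p)=\sup_{q\in\cQ}\big\{\psi(q)+\half\la p,q\ra\big\}-\cS(p).
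\end{equation}
Finally, set
\begin{align}
\label{eq:boxplus}
(\psi_1\boxplus\dots\boxplus\psi_k)(q)&=\inf_{p\in\cP}\Big\{\cS(p)+\sum_{i=1}^kR_{\psi_i}(p)-\half\la p,q\ra\Big\},\\
\nonumber
\cV(q)&=\sup\big\{(\psi_1\boxplus\dots\boxplus\psi_k)(q):\ \psi_i\text{ is a phase of }f_i\text{ for each }i\big\}.
\end{align}

\begin{theorem}\label{thm:main}
Fix $k$ and $L$. Suppose that $|f_i|\le LN$ and that $f_i$ is $L\sqrt N$-Lipschitz for each $i$.
\begin{enumerate}[label=(\alph*)]
\item If each $f_i$ is convergent, then $\psi_H(q)\to\cV(q)$ in probability for every $q\in\cQ$. In particular
\[
\lim_{N\to\infty}F(H)=\sup_{\text{phases }\psi_1,\dots,\psi_k}\ \inf_{p\in\cP}\big\{\cS(p)+R_{\psi_1}(p)+\dots+R_{\psi_k}(p)\big\}.
\]
\item If each $\psi_{f_i}$ converges to a concave function $\psi_i$, then $\psi_H$ converges in probability to the concave function $\psi_1\boxplus\dots\boxplus\psi_k$.
\end{enumerate}
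\end{theorem}

Jensen's inequality gives $R_\psi(0)=\psi(0)$, so the choice $p=0$ recovers \eqref{eq:sub} in the limit. There is no restriction on the temperature, since $L$ is arbitrary. Note that the transforms add inside the infimum \eqref{eq:boxplus}. We do not claim that \eqref{eq:R}, applied to the profile of the sum, returns $\sum_iR_{\psi_i}(p)$ at every $p$.

We prove a version which needs no regularity. Fix $\eta>0$, and let $f^+(x)$ and $f^-(x)$ be the supremum and infimum of $f$ over $\{y\in\bbS_N:|y-x|<\eta\sqrt N\}$. Define $H^\pm$ from the $f_i^\pm$ as in \eqref{eq:H}.

\begin{theorem}\label{thm:general}
Fix $k,L,\eta$ and a step path $q$. Let $f_i:\bbS_N\to[-\infty,LN]$ be Borel and convergent, and let $t\in\bbR$. With probability tending to one,
\[
\int e^{\Gamma_q+H^+}\de\omega_N\ge e^{tN}\quad\text{if }t<\cV(q),
\qquad\qquad
\int e^{\Gamma_q+H^-}\de\omega_N\le e^{tN}\quad\text{if }t>\cV(q).
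\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $|H^\pm-H|\le kL\eta N$. By Lemma~\ref{lem:cascades} below, the logarithms of the integrals concentrate with respect to $\Gamma_q$. Letting $\eta\to0$ gives (a) for step paths, which are dense. In (b), $\psi_i$ is the largest phase of $f_i$ along any subsequence. Hence (a) gives the same limit along every convergent subsequence.
\end{proof}

\begin{remark}
Orthogonally invariant Ising models with quadratic Hamiltonian were studied by the replica method in \cite{MPR}. They were solved at high temperature in \cite{BS,FW} and recently at all temperatures in \cite{OAI}. Profiles are the initial conditions in Mourrat's Hamilton--Jacobi approach \cite{Mou}, which has now identified the free energy of non-convex Gaussian models \cite{CIM,CMsph,BCHIM}. All of these works use a product or spherical reference measure together with a quadratic or Gaussian interaction. Freeness for tensors has been developed in terms of polynomial invariants in \cite{KMW,BB}.

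Our main outside input is the concavity theorem of Boursier, Chen, Ho, Issa and Mourrat \cite{BCHIM}. Phases play the role here that configurations with a fixed empirical measure play there. The functional in Section~\ref{sec:haar} is a replica symmetry breaking version of the expectation consistent free energy of Opper and Winther \cite{OW}.
\end{remark}

\section{Examples}

\subsection{Tightness and Concavity in the Number of Summands}

Theorem~\ref{thm:main}(b) says that the class of bounded Lipschitz Hamiltonians with a concave limiting profile is closed under independent sums. This class contains typical samples of the spherical mixed $p$-spin models, by \cite[Theorem 1.1]{CMsph}. Formula \eqref{eq:boxplus} has two immediate consequences for it.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}(b), the bound \eqref{eq:sub} is asymptotically tight if and only if
\[
\sum_{i=1}^k\big(R_{\psi_i}(0)-R_{\psi_i}(p)\big)\le\cS(p)\qquad\text{for all }p\in\cP .
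\]
Moreover, suppose $H$ is replaced by the sum of $n_i$ independently rotated copies of each $f_i$. Then its limiting free energy is the restriction to integers of a concave function of $(n_1,\dots,n_k)$.
\end{corollary}

\subsection{Orthogonally Invariant Tensor Spin Glasses}

Let $f(x)=\half x\cdot\Lambda x$, where $\Lambda$ has small norm and a limiting spectral measure. By \cite{GM}, the limiting free energy of $f$ is half the integral over $[0,1]$ of Voiculescu's $R$-transform of that measure. This is the value of \eqref{eq:R} at $p=0$, which explains our terminology.

More generally, let $\Lambda^{(s)}$ be a deterministic $s$-tensor of bounded injective norm, and put $f_s(x)=N^{1-s/2}\Lambda^{(s)}\cdot x^{\otimes s}$. These functions satisfy the bounds in Theorem~\ref{thm:main}. Rotating each of finitely many degrees independently gives the spherical version of the mixed model proposed in \cite[Section 2.3]{Sel}. The Ising spins used there amount to one more summand. For $\lambda\in\mathbb N$, define
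\[
g_\lambda(x)=\sum_{j=1}^N\log\cosh(\lambda x_j)-\log\int e^{\lambda x\cdot y}\omega_N(\mathrm dy).
\]

\begin{corollary}
In the setting of Theorem~\ref{thm:main}(a), pass to a subsequence on which every $g_\lambda$ is convergent. Let $\cV_\lambda$ be the function $\cV$ for the $k+1$ summands $g_\lambda,f_1,\dots,f_k$. Then
\[
\lim_{N\to\infty}\frac1N\E\log\Big(2^{-N}\sum_{\sigma\in\{-1,1\}^N}e^{H(\sigma)}\Big)=\lim_{\lambda\to\infty}\cV_\lambda(0).
\]
\end{corollary}

\begin{proof}
To sample from $e^{g_\lambda}\omega_N$, pick $\sigma$ uniformly from the cube and then pick $x$ with density proportional to $e^{-\lambda|x-\sigma|^2/2}$. Given $\sigma$, the event $|x-\sigma|>\lambda^{-1/4}\sqrt N$ has probability at most $e^{-N(\sqrt\lambda/2-O(\log\lambda))}$. As $H$ is bounded and Lipschitz, the Ising free energy is $F(H+g_\lambda)+o_\lambda(1)$ uniformly in $N$. Rotating $g_\lambda$ does not change $F(H+g_\lambda)$, so Theorem~\ref{thm:main} applies.
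\end{proof}

\subsection{Intersections of Randomly Rotated Sets}

Randomly rotated convex cones share a ray roughly when their statistical codimensions sum to less than $N$ \cite{ALMT,MT}. For a general set and a random subspace, Gordon's theorem \cite{Gor} gives a one-sided criterion. We obtain a two-sided criterion for any fixed number of arbitrary sets.

Let $A_1,\dots,A_k\subseteq\bbS_N$ be non-empty, and let $A_i^\rho$ be the open $\rho\sqrt N$-neighborhood of $A_i$. Let $f_i^\rho$ equal $0$ on $A_i^\rho$ and $-\infty$ elsewhere. Pass to a subsequence on which these functions are convergent for all rational $\rho>0$. Call such a $\rho$ \emph{feasible} if there are phases $\psi_i$ of $f_i^\rho$ with
\begin{equation}\label{eq:feasible}
\sup_{p\in\cP}\Big\{\sum_{i=1}^k\big(-R_{\psi_i}(p)\big)-\cS(p)\Big\}<\infty .
\end{equation}
Here $-R_{\psi_i}$ takes the place of a codimension, and $\cS$ takes the place of the ambient dimension.

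\begin{corollary}
Along this subsequence, in probability,
\[
\frac1{\sqrt N}\min_{x\in\bbS_N}\max_{i\le k}\operatorname{dist}(x,O_i^{-1}A_i)\longrightarrow\inf\{\rho:\rho\text{ is feasible}\}.
\]
\end{corollary}

\begin{proof}
Condition \eqref{eq:feasible} says that $\cV(0)>-\infty$ for the functions $f_i^\rho$. If it holds, Theorem~\ref{thm:general} shows that $\bigcap_iO_i^{-1}A_i^{\rho+\eta}$ is non-empty with high probability. If it fails, then for every $t$ the set $\bigcap_iO_i^{-1}A_i^{\rho-\eta}$ has measure at most $e^{tN}$ with high probability. This set then contains no cap of radius $\eta\sqrt N$, so $\bigcap_iO_i^{-1}A_i^{\rho-2\eta}$ is empty.
\end{proof}

\section{Profiles and Phases}

The rest of the paper proves Theorem~\ref{thm:general}. In this section we show that a measure splits into boundedly many pieces with nearly concave profiles, and that overlaps concentrate on such pieces. Section~\ref{sec:induction} adds the summands one at a time while tracking the entire profile. It relies on Proposition~\ref{prop:two}, which is proved in Section~\ref{sec:haar} by revealing a Haar matrix a few rows at a time.

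For a path $p$ we write $P(u)=\int_u^1p$, and likewise $P_i$, $P'$ and so on. Then $\la p,q\ra=\int P\de q$, where $\mathrm dq$ has an atom $q(0)$ at zero. We write $p\preceq p'$ if $P\le P'$. The total mass of a measure $\mu$ is $|\mu|$.

\subsection{Standard Facts}

We also need measures $\mu$ on $\bbS_n^2$. For $\bq=(q_1,q_2)$, take conditionally independent fields $h_1,h_2$ on one cascade and set
\[
\psi_\mu(\bq)=\frac1n\E\log Z,\qquad Z=\iint\exp\sum_{i=1}^2\Big(h_i(\alpha)\cdot x_i-\frac n2q_i(1)\Big)\de\mu\de\fR .
\]
Let $\la\cdot\ra$ be the Gibbs average. For replicas $(x^\ell,\alpha^\ell)$, put $u_{\ell\ell'}=\alpha^\ell\wedge\alpha^{\ell'}$ and $\varrho^i_{\ell\ell'}=x_i^\ell\cdot x_i^{\ell'}/n$. A path is \emph{$c$-regular} if it is Lipschitz with $q(0)=0$ and $c\le q'\le1/c$. It is \emph{regular} if this holds for some $c>0$. For the following facts see \cite[Chapters 2 and 4]{Pan}, \cite[Sections 4--5]{CMvec}, \cite{AJ} and \cite[Section 3]{BCHIM}.

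\begin{enumerate}[label=(F\arabic*)]
\item The profile is increasing in $\mu$ and $\half$-Lipschitz in each path, and $\psi_{\mu\otimes\nu}(\bq)=\psi_\mu(q_1)+\psi_\nu(q_2)$. We fix a metric for pointwise convergence of such functions. This convergence is uniform on uniformly bounded sets of paths.
\item Under $\E\la\cdot\ra$, the law of $(u_{\ell\ell'})$ does not depend on $\mu$ or $\bq$. The variable $u_{12}$ is uniform, and $(u_{12},u_{13})$ has density $1/2$ off the diagonal.
\item For $c$-regular paths, $\E|\log Z-\E\log Z|=o(n)$ uniformly in $\mu$. Indeed, deleting the fields below a level $m$ changes $\log Z$ by $O(mn+\sqrt n)$ in $L^1$, and what remains fluctuates by $O_m(1)$. Hence the profile of a sum of boundedly many measures is the maximum of their profiles, up to $o(1)$.
\item Let $\bq$ be regular and $\phi(h)=\log\int e^{h\cdot x}\de\mu$. Then $n\psi_\mu(\bq)=\Phi(0,0)-\frac n2\sum_iq_i(1)$, where $\Phi$ is convex in $h$ and solves
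\[
\partial_u\Phi+\frac12\sum_iq_i'(u)\big(\Delta_i\Phi+u|\nabla_i\Phi|^2\big)=0,\qquad\Phi(1,\cdot)=\phi .
\]
Under $\E\la\cdot\ra$, the field along the branch of a replica solves $\mathrm dh_i=uq_i'm_i\de u+\sqrt{q_i'}\de B_i$. Here $m(u)=\nabla\Phi(u,h(u))$ is the conditional mean of $x$ at time $u$. Given $(u_{\ell\ell'})$, replicas follow this diffusion and branch at the times $u_{\ell\ell'}$. General paths are covered by a time change. In all cases $h_i(\alpha)$ is a $\mathcal N(0,q_i(1)I_n)$ vector plus a vector of norm at most $q_i(1)\sqrt n$.
\end{enumerate}

The profiles of $\omega_n$ converge to a function $\psi_0$, computed in \cite[Section 3]{Tal}; see also \cite[Section 2]{CMsph}. In Crisanti--Sommers form,
\begin{equation}\label{eq:sphere}
\psi_0(q)=\min_{p\in\cP}\big\{\cS(p)-\half\la p,q\ra\big\}.
\end{equation}
This problem is strictly convex in $\zeta_p$. Its minimizer is continuous in $q$ and is characterized by
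\[
q=Q_p,\qquad\text{where}\quad Q_p(u)=\int_0^{p(u)}\chi_p(r)^{-2}\de r .
\]
Thus $\mathrm dQ_p$ is the image of $\chi_p^{-2}\mathrm dr$ under $\zeta_p$, restricted to $[0,1)$. Substituting gives
\begin{equation}\label{eq:local}
\psi_0(Q_p)=\cS(p)-\frac12\int_0^1\frac{1-\chi_p-r\zeta_p}{\chi_p^2}\de r,
\qquad
\frac1{1-p(1)}=\frac1{1-\|p\|_1}+Q_p(1)-\|Q_p\|_1 .
\end{equation}
The computation of $\psi_0$ goes through the following Gaussian model.

\begin{enumerate}[label=(F\arabic*),start=5]
\item Let $\gamma_p$ have density $\exp\big(-\frac{p(1)}{2(1-p(1))}(|a|^2-d)\big)$ with respect to the standard Gaussian measure on $\bbR^d$. Then $\frac1d\E\log\int e^{\Gamma_{Q_p}}\de\gamma_p=\psi_0(Q_p)$. Given $(u_{\ell\ell'})$, the replicas $a^\ell$ are jointly centered Gaussian, with covariance $I_d$ and cross-covariances $p(u_{\ell\ell'})I_d$.
\end{enumerate}
To check (F5), use $r$ as the time variable in (F4). The solution is $\half\chi_p(r)|h|^2$ plus a function of $r$, and $m$ is a standard Brownian motion.

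\subsection{Independent Cascades}

The next lemma lets us regard a test field as part of the reference measure.

\begin{lemma}\label{lem:cascades}
Let $q$ be a step path. Uniformly in the nonzero measure $\mu$ on $\bbS_N$, we have $\E|\log\int e^{\Gamma_q}\de\mu-N\psi_\mu(q)|=O(1)$, and
\[
\psi_{e^{\Gamma_q}\mu}(q')-\psi_\mu(q+q')\to0\quad\text{in probability, for every }q'\in\cQ .
\]
Moreover $\Gamma_q$ is $O(N)$ and $O(\sqrt N)$-Lipschitz on $\bbS_N$ with high probability.
\end{lemma}

\begin{proof}
By (F1) we may take $q'$ to be a step path, possibly zero, with no jump in common with $q$. Consider
\[
Y=\sum_{\alpha,\alpha'}w_\alpha w'_{\alpha'}e^{\phi(h(\alpha)+h'(\alpha'))},
\]
where $w,w'$ are the unnormalized weights of two independent cascades of finite depth. Let $m_1<\dots<m_l$ be the jump locations of $q+q'$. Let $X(\phi)$ be the output of the Parisi recursion for $q+q'$ started from $\phi$. Both estimates follow if, for $0<s<m_1$,
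\[
\E\big(Ye^{-X(\phi)}\big)^s\le K,\qquad\E\log\big(Ye^{-X(\phi)}\big)\ge-K,
\]
with $K$ independent of $\phi$ and $N$.

We induct on $l$, the case $l=0$ being trivial. Suppose $m_1$ belongs to the first cascade, and let $\mathcal G$ be generated by the second cascade and its field. Then $Y=\sum_jw_jY_j$, where $(w_j)$ is the Poisson process at the first level and the $Y_j$ are i.i.d.\ given $\mathcal G$. So $Y$ has the law of $\E[Y_1^{m_1}|\mathcal G]^{1/m_1}$ times an independent positive $m_1$-stable variable. Here $Y_1$ is a sum of the same type with $l-1$ levels, for the function $\phi_z=\phi(z+\cdot)$ with $z$ Gaussian. By definition of the recursion, $\pi(z)=e^{m_1(X(\phi_z)-X(\phi))}$ has mean one, and
\[
e^{-m_1X(\phi)}\E[Y_1^{m_1}|\mathcal G]=\E\big[\pi(z)\big(Y_1e^{-X(\phi_z)}\big)^{m_1}\big|\mathcal G\big].
\]
The right side has bounded mean because $m_1<m_2$. The mean of its logarithm is bounded below by Jensen's inequality. This completes the induction.

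Finally, Markov's inequality gives $\int e^{2\sqrt N|h|}\de\fR\le e^{O(N)}$ with high probability. Then the convex function $\Gamma_q$ is at most $O(N)$ on the ball of radius $2\sqrt N$, and it equals $-Nq(1)/2$ at the origin. The last claim follows.
\end{proof}

\subsection{Splitting a Measure}

Let $\cM_n(C)$ consist of the measures $\mu\le e^{Cn}\omega_n^{\otimes2}$ with $|\mu|\ge e^{-Cn}$. Let $\cC(C)$ be the set of concave functions on $\cQ^2$ that are limits of profiles of measures in $\cM_n(C)$, along some sequence $n\to\infty$. This set is compact.

The following is the first assertion of \cite[Theorem 1.1]{BCHIM}, for spins of dimension $2n$ and with our sign convention.

\begin{theorem}[\cite{BCHIM}]\label{thm:BCHIM}
For every probability measure $\pi$ on $\bbS_n^2$, the function
$\bq\mapsto\inf_\varphi\{\psi_{e^{n\varphi}\pi}(\bq)-\int\varphi\de\pi\}$ is concave. The infimum is over bounded measurable $\varphi$.
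\end{theorem}

\begin{lemma}\label{lem:split}
Given $C,\kappa>0$, there is $K$ with the following property for $n\ge K$. Every $\mu\le e^{Cn}\omega_n^{\otimes2}$ is a sum of at most $K$ restrictions to Borel sets, each of which has mass below $e^{-Cn}$ or has profile within $\kappa$ of $\cC(C)$. The analogous statement holds on a single sphere.
\end{lemma}

\begin{proof}
Collapsing very small cells to points, we may assume that $\mu$ has finite support. Suppose that $\bq=(\bq'+\bq'')/2$ and
\begin{equation}\label{eq:violation}
\psi_\mu(\bq')+\psi_\mu(\bq'')\ge2\psi_\mu(\bq)+2a,\qquad a>0 .
\end{equation}
The function $\varphi\mapsto\psi_{e^{n\varphi}\mu}(\bq')+\psi_{e^{-n\varphi}\mu}(\bq'')$ is smooth, convex, and coercive modulo constants. At a minimizer $\varphi$, the spin has the same law $\pi$ under the two averaged Gibbs measures. Define
\[
\Psi(\cdot)=\inf_{\varphi'}\Big\{\psi_{e^{n\varphi'}\mu}(\cdot)-\int\varphi'\de\pi\Big\}.
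\]
This differs by a constant from the function in Theorem~\ref{thm:BCHIM}. The infimum is attained by $\varphi$ at $\bq'$ and by $-\varphi$ at $\bq''$. Hence
\[
\psi_{e^{n\varphi}\mu}(\bq')+\psi_{e^{-n\varphi}\mu}(\bq'')=\Psi(\bq')+\Psi(\bq'')\le2\Psi(\bq)\le2\psi_\mu(\bq).
\]
After adding a constant to $\varphi$, the two terms on the left are at most $\psi_\mu(\bq')-a$ and $\psi_\mu(\bq'')-a$. So restricting $\mu$ to $\{\varphi\ge0\}$ lowers its profile at $\bq'$ by at least $a$. Restricting it to $\{\varphi<0\}$ does the same at $\bq''$.

Fix $a$ and a finite list of pairs $(\bq',\bq'')$. Keep splitting any piece of mass at least $e^{-Cn}$ that satisfies \eqref{eq:violation} for a pair in the list. The profiles of such pieces are bounded on the list and never increase, so the process stops at bounded depth. By compactness, the remaining pieces are as claimed once $a$ is small, the list is rich enough and $n$ is large.
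\end{proof}

\subsection{Overlaps for Concave Profiles}

\begin{lemma}\label{lem:overlap}
Let $\psi\in\cC(C)$ and let $\bq$ be $c$-regular. There is $\bp=\bp(\psi,\bq)\in\cP^2$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\psi(\bq')\le\psi(\bq)-\half\sum_i\la p_i,q_i'-q_i\ra$ for all $\bq'\in\cQ^2$. Also $\psi$ is differentiable at $\bq$ in every Lipschitz direction vanishing at $0$. Hence this inequality determines $\bp$, which is continuous in $(\psi,\bq)$ for fixed $C$ and $c$.
\item $Q_{p_i}-q_i\in\cQ$.
\item For $u\in[0,1]$,
\[
\psi(\bq)\le C+\sum_i\Big[\half\log(1-p_i(u))+\int_0^u\big(\half-P_i(v)-\half vp_i(v)\big)\de q_i(v)\Big].
\]
In particular $-\log(1-p_i(u))\le4C+\sum_j(\|q_j\|_1+q_j(u))$.
\item Let $\mu_n\in\cM_n(C')$ for some $C'$, with $\psi_{\mu_n}\to\psi$ on paths bounded by $2/c$. Let $\bq_n\to\bq$ be $c$-regular. Then $\E\la|\varrho^i_{12}-p_i(u_{12})|\ra\to0$ for the Gibbs measures of $(\mu_n,\bq_n)$.
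\end{enumerate}
\end{lemma}

\begin{proof}
Take a sequence as in (d); one exists with $C'=C$. In computations at finite $n$ we write $\bq$ for $\bq_n$. Put $\ell_i(u)=|m_i(u)|^2/n$ and $p_i^n=\E\ell_i$. Differentiating the equation in (F4) and applying It\^o's formula gives
\[
\mathrm dm=\nabla^2\Phi\,\big(\sqrt{q_j'}\de B_j\big)_{j},\qquad
\nabla^2\Phi(u,h(u))=\E_u\Big[\nabla^2\phi(h(1))+\int_u^1v\de[m]_v\Big],
\]
where $\E_u$ is conditional expectation at time $u$. So the $i$-th diagonal block $A_i(u)$ of this Hessian satisfies
\begin{equation}\label{eq:hessian}
A_i\ge u\operatorname{Cov}_u(x_i),\qquad
\tfrac1n\E\operatorname{Tr}A_i=1-up_i^n(u)-P_i^n(u),\qquad
(p_i^n)'\ge\tfrac1n{q_i'}\,\E\|A_i\|_{\rm HS}^2 .
\end{equation}
The middle expression equals $\chi_{p_i^n}(p_i^n(u))$. By Cauchy--Schwarz, (b) holds for $p_i^n$.

Next, It\^o's formula gives
\[
\E\big[\Phi(u,h(u))-h(u)\cdot m(u)\big]=\Phi(0,0)-n\sum_i\int_0^u\big(1-P_i^n-\half vp_i^n\big)\de q_i .
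\]
The quantity in brackets is $\inf_h\{\Phi(u,h)-h\cdot m(u)\}$. Moreover $\Phi(u,\cdot)\le\phi+\frac n2\sum_i(q_i(1)-q_i(u))$, and the convex conjugate of $\phi$ obeys
\[
-\phi^*(m)\le C'n+\frac{n-3}2\sum_i\log(1-|m_i|^2/n)+O(\log n).
\]
For the last bound, note that a normalized coordinate on $\bbS_n$ has density $O(\sqrt n)(1-t^2)^{(n-3)/2}$. Apply the Gibbs variational principle and Jensen's inequality to the convex function $-\frac{n-3}2\log(1-t^2)$. Combining these estimates gives (c) for $p_i^n$, up to vanishing errors. In particular $p_i^n(1)$ stays away from $1$. Thus (b) and (c) pass to the limit once we know that $p_i^n$ converges.

Let $\theta=(\theta_1,\theta_2)$ be Lipschitz with $\theta(0)=0$. Set $G=\frac1n\sum_ix_i\cdot\int(\theta_i'/q_i')\de h_i$, with the integral taken along the branch $\alpha$. Adding $snG$ to the exponent in $Z$ changes the covariance of the field to $\bq+2s\theta+O(s^2)$. The resulting value of $\frac1n\log Z$ is convex in $s$, and by (F3) it equals
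\[
\psi(\bq+2s\theta)+s\sum_i\theta_i(1)+O(s^2)+o(1)
\]
in $L^1$. Since $\psi$ is concave, it must be differentiable in the direction $\theta$. Chernoff's bound then gives $\E\la|G-\E\la G\ra|\ra\to0$. For a bounded function $D$ of $(x^1,x^2,u_{12})$, Gaussian integration by parts yields
\begin{equation}\label{eq:GG}
\E\la DG^1\ra=\sum_i\E\big\la D\big(\theta_i(1)+\theta_i(u_{12})\varrho^i_{12}-2\theta_i(u_{13})\varrho^i_{13}\big)\big\ra .
\end{equation}
Taking $D=1$ shows that $\sum_i\la p_i^n,\theta_i\ra\to-2\partial_\theta\psi(\bq)$. So the monotone functions $p_i^n$ converge in $L^1$, to limits $p_i$ that depend only on $(\psi,\bq)$. This proves (a), (b) and (c).

For (d), we first use a covariance bound of the type familiar from stochastic localization \cite{Eld}. By \eqref{eq:hessian}, $\int_0^1u^2\E\|\operatorname{Cov}_u(x_i)\|_{\rm HS}^2\de u\le n/c$. Two replicas that branch at time $u$ have overlap with conditional mean $\ell_i(u)$ and conditional variance at most $3\|\operatorname{Cov}_u(x_i)\|_{\rm HS}/n$. Hence $\varrho^i_{12}-\ell_i(u_{12})\to0$ in $L^1$, with $\ell_i$ computed along the first replica.

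It remains to show that $\ell_i$ concentrates, which we do in the manner of Ghirlanda and Guerra \cite{GG}. In \eqref{eq:GG}, take the centered function $D=(\varrho^i_{12}-p_i^n(u_{12}))1_I(u_{12})$ for an interval $I$. Take $\theta_i$ vanishing on $I$, and the other component of $\theta$ equal to zero. By (F2),
\[
\int_I\int_0^1\theta_i(v)\operatorname{Cov}(\ell_i(u),\ell_i(v))\de v\de u\to0 .
\]
So the integrals of $\ell_i$ over disjoint intervals are asymptotically uncorrelated. By subdividing, its integral over any interval has vanishing variance. Finally $\E(\ell_i(v)-\ell_i(u))^2\le4|p_i^n(v)-p_i^n(u)|$, and therefore $\int_0^1\operatorname{Var}\ell_i(u)\de u\to0$.
\end{proof}

\section{Adding One Summand at a Time}\label{sec:induction}

Phases come from restrictions to arbitrary sets, so we multiply densities only after a slight smoothing. The smoothing has parameters $\tau\in(0,1)$, $\beta\ge2$ and $d\in\mathbb N$. Limits are taken in the order $N\to\infty$, $d\to\infty$, $\beta\to\infty$, $\tau\to0$.

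For $z\in\bbR^m$ let $z^\circ=\sqrt m\,z/|z|$. For $a_1,a_2\in\bbR^d$ define
\[
\sD=|a_1^\circ-a_2^\circ|^2+\sum_{i=1}^2|a_i-a_i^\circ|^2,\qquad
\sK(a_1,a_2)=\frac{e^{-\beta\sD}}{z_d(\beta)},\qquad z_d(\beta)=\int e^{-\beta|a_1^\circ-b|^2}\omega_d(\mathrm db).
\]
Note that $0\ge\log z_d(\beta)\ge-O(d\log\beta)$. Given $x\in\bbS_N$, write $x=(a^1,x')$ with $a^1\in\bbR^d$, and repeat this operation on $(x')^\circ\in\bbS_{N-d}$. After $J=\lfloor(1-\tau)N/d\rfloor$ steps we have blocks $a^1(x),\dots,a^J(x)$. With fresh independent Haar matrices $U_1,U_2$, define
\[
\sW(x,y)=\prod_{j\le J}\sK(a^j(x),a^j(y)),\qquad
(\mu*\nu)(\mathrm dx)=\mu(\mathrm dx)\int\sW(U_1x,U_2y)\,\nu(\mathrm dy).
\]

Under $\omega_N$, the directions of the blocks and of the remainder are uniform, independent, and independent of the block lengths. Put $\Sigma=\sum_j|a^j-(a^j)^\circ|^2$, which has mean at most $2N/d$. Then
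\[
\int\sW(x,y)\omega_N(\mathrm dy)=e^{-\beta\Sigma(x)}\int e^{-\beta\Sigma}\de\omega_N .
\]
This is at most $1$. It is $e^{-o(N)}$ for $x$ in a set $\mathcal T$ of measure $1-o(1)$.

The kernel $\sW$ is also local. Indeed the $j$-th group of $d$ coordinates of $x$ is $s_ja^j$, where $s_j^2=\prod_{l<j}\big(1-\frac{|a^l|^2-d}{N-ld}\big)$. Suppose the sum of $\sD$ over the blocks is at most $\theta N$. Then $s_j=1+O(\sqrt\theta/\tau)$, and so $|x-y|\le3\sqrt{\tau N}$ if $\theta=\theta(\tau)$ is small. For all other pairs, $\sW\le e^{(O(\log\beta)-\beta\theta)N}$. Writing $O=U_2^{-1}U_1$, we conclude that for $f\le LN$ and any fixed $\eta$ and $K$,
\begin{equation}\label{eq:compare}
1_{\mathcal T}(U_1x)\,e^{f^-(Ox)-o(N)}\le\int\sW(U_1x,U_2y)e^{f(y)}\omega_N(\mathrm dy)\le e^{f^+(Ox)}+e^{-KN}.
\end{equation}
The matrix $U_1$ is independent of $O$. Hence the indicator removes only an $o(1)$ fraction, in probability, of any finite measure that depends on $(U_1,U_2)$ only through $O$.

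\begin{proposition}\label{prop:two}
Let $\mu,\nu\le e^{LN}\omega_N$. Below, $o(1)$ tends to zero in probability in the iterated limit.
\begin{enumerate}[label=(\alph*)]
\item Fix $q\in\cQ$ and $t\in\bbR$. Suppose $\psi_\mu(q_1)+\psi_\nu(q_2)\le\psi_0(q)+t$ for all $q_1,q_2\in\cQ$ with $q_1+q_2=q$. Then $\frac1N\log|\mu*\nu|\le t+o(1)$, uniformly in $\mu$ and $\nu$.
\item Suppose $\psi_\mu$ and $\psi_\nu$ converge to finite concave functions $\psi_1$ and $\psi_2$. Then
\[
\tfrac1N\log|\mu*\nu|\ge\inf_{\cP}\{\cS+R_{\psi_1}+R_{\psi_2}\}-o(1).
\]
\end{enumerate}
\end{proposition}

We assume this proposition for now. It applies conditionally to random measures which satisfy the hypotheses in probability. Each time we form a product $*$ in this section, we let its parameters tend to their limits slowly with $N$. By a diagonal argument, any countable list of the conclusions above then holds as $N\to\infty$. By Lipschitz continuity, (a) can be taken to hold for all $q$ and $t$.

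Let $R^\flat_\psi(p)\le R_\psi(p)$ be defined as in \eqref{eq:R}, but with the supremum restricted to $q\le Q_p$. It is continuous in $\psi$. Suppose that $\psi_\nu\to\psi$, and let $p\in\cP$ and $a\in\bbR$. Then
\begin{equation}\label{eq:affine}
\psi_\mu\le a-\half\la p,\cdot\ra+o(1)\quad\Longrightarrow\quad
\psi_{\mu*\nu}\le a+R_\psi^\flat(p)-\half\la p,\cdot\ra+o(1).
\end{equation}
To check this at a step path $q'$, apply Proposition~\ref{prop:two}(a) with $q=Q_p$ to $e^{\Gamma_{q'}}\mu$ and $\nu$, and use Lemma~\ref{lem:cascades}.

The next lemma allows the induction to carry a sum of transforms in place of the transform of a sum.

\begin{lemma}\label{lem:envelope}
Let $\psi,\psi'$ be finite limits of profiles of measures bounded by $e^{LN}\omega_N$.
\begin{enumerate}[label=(\alph*)]
\item $R_\psi\le L$, and $R_\psi(p')\le R_\psi(p)$ whenever $p\preceq p'$.
\item Suppose $\psi=\inf_{p\in\cP}\{G(p)-\half\la p,\cdot\ra\}$ for some function $G$. Then $\inf_\cP\{\cS+R_\psi+R_{\psi'}\}=\inf_\cP\{G+R_{\psi'}\}$.
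\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim follows from $\psi\le L+\psi_0$. For the second, let $\psi_\nu\to\psi$, and put $\mu=e^{\Gamma_q}\omega_N$ for a step path $q$. The limiting profile of $\mu$ is
\[
\psi_0(q+\cdot)\le\cS(p')-\half\la p',q\ra-\half\la p,\cdot\ra .
\]
The masses $|\mu*\nu|$ and $|\nu*\mu|$ have the same law. Since $\Gamma_q$ is Lipschitz, \eqref{eq:compare} shows that the latter is at least $e^{N\psi(q)-o(N)}$. Thus \eqref{eq:affine} gives $\psi(q)\le\cS(p')-\half\la p',q\ra+R_\psi(p)$. Now rearrange and take the supremum over $q$.

(b) One inequality holds because $\cS+R_\psi\le G$. For the other, fix $p\in\cP$ and an integer $K$. For $l\le K$, let $\theta_l$ be the path that rises linearly from $0$ to $1$ on $[(l-1)/K,l/K]$. Maximize $\psi(q)+\half\la p,q\ra$ over the paths
\[
q(u)=u/K+\sum_l\lambda_l\theta_l(u),\qquad\lambda_l\ge0 .
\]
A maximizer exists, since $\psi(q)\le L+\cS(p+a)-\half\la p+a,q\ra$ for a small constant $a>0$. The maximizer $q$ is regular. Applying Lemma~\ref{lem:overlap} to $\psi(q_1)+\psi_0(q_2)$ shows that $\psi$ has a gradient $-\hat p/2$ at $q$. The first-order conditions give $\la\hat p-p,\theta_l\ra\ge0$, with equality if $\lambda_l>0$. Hence $\hat P\ge P-2/K$ and $\la\hat p-p,q\ra\le1/K$.

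Any limit of near-minimizers of $G-\half\la\cdot,q\ra$ defines a supergradient of $\psi$ at $q$, so it equals $\hat p$. Letting $K\to\infty$, we obtain $p_K\in\cP$ with
\[
P_K\ge P-o(1),\qquad G(p_K)\le\cS(p)+R_\psi(p)+o(1).
\]
Let $p^{(a)}(u)=(p(u\wedge(1-a))-a)_+$. Then $p^{(a)}\preceq p_K$ for large $K$. This is trivial if $p^{(a)}=0$. Otherwise $P^{(a)}\le P-a^2$ on $[0,1-a]$, while on $[1-a,1]$ the function $P^{(a)}$ is affine and $P_K$ is concave. By (a), and since $\cS+R_{\psi'}$ is increasing,
\[
R_{\psi'}(p_K)\le R_{\psi'}(p^{(a)})\le R_{\psi'}(p)+\cS(p)-\cS(p^{(a)}).
\]
Letting $K\to\infty$ and then $a\to0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $\mu_0=e^{\Gamma_q}\omega_N$. Given measures $\nu_1,\dots,\nu_k$, define $\mu_i=\mu_{i-1}*\nu_i$. All densities below are at most $e^{O(N)}$ with high probability.

Suppose first that $t<\cV(q)$. Choose phases with $(\psi_1\boxplus\dots\boxplus\psi_k)(q)>t$, and let $\nu_i\le e^{f_i}\omega_N$ be restrictions that realize them. We claim that in probability,
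\begin{equation}\label{eq:induction}
\psi_{\mu_i}\to\inf_{p\in\cP}\{G_i(p)-\half\la p,\cdot\ra\},\qquad G_i=\cS-\half\la\cdot,q\ra+\sum_{j\le i}R_{\psi_j}.
\end{equation}
These limits are concave, and they are finite because $R_{\psi_j}\le L$. The case $i=0$ is Lemma~\ref{lem:cascades}. Assume the claim for $i-1$, and let $q'$ be a step path. By Lemma~\ref{lem:cascades}, the limiting profile of $e^{\Gamma_{q'}}\mu_{i-1}$ has the form in Lemma~\ref{lem:envelope}(b), with $G=G_{i-1}-\half\la\cdot,q'\ra$. That lemma and Proposition~\ref{prop:two}(b) give the lower bound in \eqref{eq:induction} at $q'$. The upper bound is \eqref{eq:affine}. Using a countable dense set of $q'$ proves the claim. Evaluating it at zero for $i=k$ and applying \eqref{eq:compare} gives the first assertion.

For the second, suppose that $\int e^{\Gamma_q+H^-}\de\omega_N>e^{tN}$ with probability bounded below along a subsequence. Take $\nu_i=e^{f_i}\omega_N$. By \eqref{eq:compare}, $|\mu_k|\ge e^{tN-o(N)}$ with probability bounded below. Fix $C>kL+|t|+1$ and $\kappa>0$, and split each $\nu_i$ by Lemma~\ref{lem:split}. The measure $\mu_k$ is multilinear in the $\nu_i$, and $\E|\mu_k|\le\prod_i|\nu_i|$. So pieces of mass below $e^{-CN}$ can be discarded.

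Along a further subsequence, one tuple of the remaining pieces obeys the same lower bound, and its profiles have limits $\psi_i^\kappa$. Iterating \eqref{eq:affine} gives
\[
t\le\cS(p)-\half\la p,q\ra+\sum_iR^\flat_{\psi_i^\kappa}(p)\qquad\text{for all }p\in\cP .
\]
As $\kappa\to0$ along a subsequence, $\psi_i^\kappa$ tends to a finite concave function. This function is a phase of $f_i$, because $f_i$ is convergent. By continuity of $R^\flat$ we obtain $t\le\cV(q)$.
\end{proof}

\section{Revealing a Haar Matrix}\label{sec:haar}

It remains to prove Proposition~\ref{prop:two}. For a measure $\mu$ on $\bbS_n^2$, define a random measure $T\mu$ on $\bbS_{n-d}^2$ as follows. Sample independent Haar matrices $O_1,O_2\in O(n)$ and write $O_ix_i=(a_i,x_i')$ with $a_i\in\bbR^d$. Let $T\mu$ be the image of $\sK(a_1,a_2)\mu$ under $x_i\mapsto(x_i')^\circ$. Then $|\mu*\nu|$ has the law of $|T^J(\mu\otimes\nu)|$. The map $T$ is linear, satisfies $\E|T\mu|\le|\mu|$, and does not increase the supremum of the density.

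\subsection{The Cavity Step}

We compute the effect of $T$ in the spirit of the Aizenman--Sims--Starr scheme \cite{ASS}. Whenever $Q_{p_1}+Q_{p_2}-q\in\cQ$, set
\[
E(\bp,q)=\psi_0(Q_{p_1}+Q_{p_2}-q)+\psi_0(q)-\psi_0(Q_{p_1})-\psi_0(Q_{p_2}).
\]

\begin{lemma}\label{lem:cavity}
Fix $C,c,\eta>0$, and take $\beta$ and then $d$ large enough. Let $D=(n-d)\psi_{T\mu}(\bq)-n\psi_\mu(\bq)$. Then $\E D^2$ is bounded uniformly over large $n$, nonzero $\mu$, and paths bounded by $2/c$. For any sequence $(\mu_n,\bq_n)$ as in Lemma~\ref{lem:overlap}(d), with $q=q_1+q_2$ and $\bp=\bp(\psi,\bq)$,
\[
\limsup_{n\to\infty}\big|\E D/d-E(\bp,q)+\psi_0(q)\big|\le\eta .
\]
\end{lemma}

\begin{proof}
Write $O_ih_i=(g_i,h_i')$ with $g_i\in\bbR^d$, and use $h_i'$ as the field for $T\mu$. Then $D$ is the average of $\log\la e^W\ra$ over the cascade and its fields, where
\[
W=W_0+\sum_ih_i'\cdot\big((x_i')^\circ-x_i'\big),\qquad W_0=\log\sK(a_1,a_2)+\sum_i\Big(\frac d2q_i(1)-g_i\cdot a_i\Big).
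\]
We have $|(x_i')^\circ-x_i'|\le\big||a_i|^2-d\big|/\sqrt{n-d}$. So on the event $\max_i|h_i|\le M\sqrt n$, the variable $W$ lies between
\[
W^\pm=W_0\pm2M\sum_i\big||a_i|^2-d\big| .
\]
Always $W\le O(1)+2\sqrt n\sum_i|h_i|$. By (F4) we can therefore choose $M=M(c)$ so that the complementary event has probability $o(1)$ and contributes $o(1)$ to $\E\la e^{2W}\ra$.

The Gibbs measure is independent of $O_1$ and $O_2$. Hence on the good event, $a_i$ and $g_i$ are sub-Gaussian with constants depending only on $M$. For large $\beta$ we have $W^+\le O(1)+\sum_i|g_i|^2/\beta$. It follows that $\E\la e^{2W}\ra$ and $\E\la W^2\ra$ are bounded. Since $\log\la e^W\ra\ge\la W\ra$, the second moment of $\log\la e^W\ra$ is bounded as well.

We now compare with a reference system on $\bbR^d\times\bbR^d$. Its spins have reference measure $\gamma_{p_1}\otimes\gamma_{p_2}$. The spin $a_i$ feels the sum of independent fields $g_i$ and $\tilde g_i$, with paths $q_i$ and $\tilde q_i=Q_{p_i}-q_i$. By Lemma~\ref{lem:overlap}(b,c), $\tilde q_i$ belongs to $\cQ$, and both $\tilde q_i$ and $1/(1-p_i(1))$ are bounded in terms of $C$ and $c$.

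By Lemma~\ref{lem:overlap}(d) and (F5), the joint moments of $(a_i^\ell)$ and $(u_{\ell\ell'})$ converge to those of the reference system. Let $g,a$ be corresponding coordinates of $g_i,a_i$. Let $\Pi$ be a polynomial in the variables $(a_j^\ell,g_j^\ell)_{\ell\le l}$, with coefficients continuous in $(u_{\ell\ell'})$. In both systems, Gaussian integration by parts reads
\[
\E\la g^1\Pi\ra=\sum_{\ell\le l}\E\big\la q_i(u_{1\ell})(\partial_{g^\ell}\Pi+a^\ell\Pi)\big\ra-l\,\E\big\la q_i(u_{1,l+1})a^{l+1}\Pi\big\ra .
\]
By induction on the degree in the fields, all joint moments of $(a_i^\ell,g_i^\ell)$ converge to those of the reference system. These moments determine the law, which has sub-Gaussian tails. The bounds above let us approximate $\la e^W\ra$ by averages over finitely many replicas. So the limit points of $\E D$ lie between the two values $\E\log\la e^{W^\pm}\ra$ of the reference system. By (F5), these values are
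\[
\E\log\iint\sK\exp\sum_i\Big(\tilde g_i\cdot a_i-\frac d2\tilde q_i(1)\pm2M\big||a_i|^2-d\big|\Big)\de\gamma_{p_1}\mathrm d\gamma_{p_2}\mathrm d\fR\ -\ d\sum_i\psi_0(Q_{p_i}).
\]

In the first term, replace $\sum_i\tilde g_i\cdot a_i$ by $(\tilde g_1+\tilde g_2)\cdot a_1^\circ$, drop the terms with $M$, and replace each $\gamma_{p_i}$ by the standard Gaussian measure. For large $\beta$ this changes the exponent by at most
\[
\sqrt\beta\,\sD+O(d+|\tilde g_1|^2+|\tilde g_2|^2)/\sqrt\beta .
\]
Since $\log z_d$ is convex, the Gaussian average of $\sK e^{\pm\sqrt\beta\sD}$ given $a_1^\circ$ is $\exp O(d\log\beta/\sqrt\beta+\beta)$. By (F4) and Jensen's inequality, the remaining error contributes $O(d/\sqrt\beta)$. Thus the first term is $d\,\psi_{\omega_d}(\tilde q_1+\tilde q_2)+O(d\log\beta/\sqrt\beta+\beta)$. As $\psi_{\omega_d}\to\psi_0$, the lemma follows.
\end{proof}

Fix $\eps\in(0,1/4)$. A \emph{split} of $q$ is a pair $\bq$ with $q_1+q_2=q$ and $q_i-\eps q\in\cQ$. For a profile or limiting profile $\psi$ on $\cQ^2$, define
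\[
\bar\psi(q)=\max_{\text{splits of }q}\psi(\bq),\qquad U_\psi(q)=\bar\psi(q)-\psi_0(q),\qquad U_\psi^+(q)=U_\psi(q)+\eps\|q\|_1 .
\]
We use the subscript $\mu$ when $\psi=\psi_\mu$. Every split has the form $q_i(u)=\int_0^{q(u)}w_i$ with $w_1+w_2=1$ and $w_i\ge\eps$. Hence $\bar\psi$ is $\half$-Lipschitz. It is concave if $\psi$ is.

Let $\psi\in\cC(C)$ and let $q$ be regular. Take an optimal split $\bq$, and put $\bp=\bp(\psi,\bq)$. This split minimizes $\sum_i\int P_i\de q_i$ among all splits. So $\mathrm dq_i/\mathrm dq=1-\eps$ wherever $P_i$ is strictly the smaller of $P_1,P_2$. Define $p^\wedge,\bar p\in\cP$ by
\[
P^\wedge=\min(P_1,P_2),\qquad\bar P=(1-2\eps)P^\wedge+\eps(P_1+P_2).
\]
Since $p_1=p_2$ almost everywhere on $\{P_1=P_2\}$, we obtain
\begin{equation}\label{eq:pbar}
\sum_iP_i\de q_i=\bar P\de q,\qquad\sum_ip_i\de q_i=\bar p\de q,\qquad0\le\bar P(u)-P^\wedge(u)\le\eps(1-u).
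\end{equation}
Lemma~\ref{lem:overlap}(a) now gives
\begin{equation}\label{eq:super}
\bar\psi(q')\le\bar\psi(q)-\half\la\bar p,q'-q\ra\qquad\text{for all }q'\in\cQ .
\end{equation}
At any other optimal split of $q$, the inequality of Lemma~\ref{lem:overlap}(a) is an equality. So $\bp$ is the same for all optimal splits, and $E_\psi(q)=E(\bp,q)$ is well defined. It is jointly continuous in $\psi\in\cC(C)$ and $c$-regular $q$.

\begin{lemma}\label{lem:block}
Fix $C,c,\eps,\eta$, and take $\beta$ and then $d$ large enough. For every small enough $\delta>0$ there is $\kappa>0$ with the following property. Let $\mu\le e^{Cn}\omega_n^{\otimes2}$ have profile within $\kappa$ of $\psi\in\cC(C)$, and let $\mu'=T^j\mu$ with $jd=\delta n+O(1)$. Then with probability $1-o(1)$, uniformly in $\mu$ and $\psi$,
\[
\big|(1-\delta)U_{\mu'}(q)-U_\psi(q)-\delta E_\psi(q)\big|\le\eta\delta\qquad\text{for all $c$-regular }q .
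\]
\end{lemma}

\begin{proof}
Splits of $c$-regular paths are $\eps c$-regular. Apply Lemma~\ref{lem:cavity} with this constant and with accuracy $\eta/4$. By Doob's inequality, at each point of a finite net of paths, the partial sums of the increments $D$ are within $o(n)$ of the sums of their conditional means. These means are bounded. So all intermediate profiles stay within $O(\delta)+o_\kappa(1)$ of $\psi$ on paths bounded by $2/(\eps c)$.

By Lemma~\ref{lem:cavity} and compactness, for small $\delta$ and $\kappa$ each conditional mean is within $\eta d/2$ of $d\Delta(\bq)$, where $\Delta(\bq)=E(\bp(\psi,\bq),q)-\psi_0(q)$. Therefore
\[
|(1-\delta)\psi_{\mu'}(\bq)-\psi(\bq)-\delta\Delta(\bq)|\le3\eta\delta/4
\]
for all $\eps c$-regular $\bq$. The function $\Delta$ is jointly continuous in $(\psi,\bq)$ and constant on the optimal splits of $q$. By compactness again, the maximum of $\psi+\delta\Delta$ over splits is $\bar\psi(q)+\delta(E_\psi(q)-\psi_0(q))+o(\delta)$, uniformly. Subtracting $(1-\delta)\psi_0(q)$ gives the result.
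\end{proof}

\subsection{The Upper Bound}

\begin{lemma}\label{lem:sign}
\begin{enumerate}[label=(\alph*)]
\item If $\psi\in\cC(C)$ and $q$ is regular, then $E_\psi(q)\le\eps\|q\|_1$.
\item If $\bp\in\cP^2$, $q=Q_{p^\wedge}$ and $Q_{p_1}+Q_{p_2}-q\in\cQ$, then $E(\bp,q)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have the dual relations $\chi_p(r)=\min_u\{1-P(u)-ur\}$ and $1-P(u)=\max_r\{\chi_p(r)+ur\}$. Hence $\chi_{p^\wedge}$ is the least concave majorant of $\max_i\chi_{p_i}$. Define $p^\vee$ by $\chi_{p^\vee}=\min_i\chi_{p_i}$. Then $p_i\preceq p^\vee$ and
\[
\cS(p^\vee)+\cS(p^\wedge)\le\cS(p_1)+\cS(p_2).
\]

(a) Use $p^\vee$ and $p^\wedge$ in \eqref{eq:sphere} to bound the first two terms of $E$. With $\tilde q_i=Q_{p_i}-q_i\in\cQ$, this gives
\[
E_\psi(q)\le\half\sum_i\big(\la p_i-p^\vee,\tilde q_i\ra+\la p_i-p^\wedge,q_i\ra\big)\le\half\la\bar p-p^\wedge,q\ra\le\eps\|q\|_1 .
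\]

(b) We claim that $\chi_{p^\wedge}=\max_i\chi_{p_i}$. Otherwise let $I$ be a component of the open set where they differ. On $I$, the function $\chi_{p^\wedge}$ agrees with an affine function $\ell\ge\max_i\chi_{p_i}$. Its slope is $-m$ with $m<1$, since the $\chi_{p_i}$ are $1$-Lipschitz. The intervals $I_i=\{\chi_{p_i}=\ell\}$ avoid $I$ and together contain both its endpoints. So they lie on opposite sides of $I$. The atom of $\mathrm dQ_{p_i}$ at $m$ is $\int_{I_i}\ell^{-2}$, whereas that of $\mathrm dq$ is at least $\int_{I_1\cup I\cup I_2}\ell^{-2}$. This contradicts $Q_{p_1}+Q_{p_2}-q\in\cQ$.

Thus for almost every $r$, the pairs $(\chi,\zeta)(r)$ of $p^\vee$ and $p^\wedge$ are those of $p_1$ and $p_2$ in some order. It follows that $Q_{p^\vee}+Q_{p^\wedge}=Q_{p_1}+Q_{p_2}$. The first formula in \eqref{eq:local} then gives $E=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}(a)]
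By Lipschitz continuity we may assume that $q$ is regular. Fix $\eta,\eps,\tau$ and $C=(2L+|t|+1)/\tau$. Take $\beta,d,\delta,\kappa$ as in Lemma~\ref{lem:block}, with $\tau$ a power of $1-\delta$. Group the $J$ steps into boundedly many rounds, each of which multiplies the dimension by $1-\delta$.

Before each round, split all current measures using Lemma~\ref{lem:split}. Discard the pieces of mass below $e^{-Cn}$. By Markov's inequality they contribute less than $e^{tN}$ to the final mass, with high probability. Restriction does not increase $U_\mu(q)$. For small $\kappa$, Lemmas~\ref{lem:block} and \ref{lem:sign}(a) show that a round increases $nU_\mu(q)$ by at most $\delta n(\eps\|q\|_1+2\eta)$. Initially $U_\mu(q)\le t$. Since $\psi_0\le0$, each of the boundedly many final pieces satisfies
\[
\log|\mu|\le n\big(U_\mu(q)+\|q\|_1\big)\le N\big(t+2\eta+(\eps+\tau)\|q\|_1+o(1)\big).\qedhere
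\]
\end{proof}

\subsection{The Lower Bound}

For the lower bound we follow a single piece and show that the minimum of $nU^+_\mu$ barely decreases. This requires two facts. The first is that the error $E$ is almost non-negative at near-minimizers. Let $r_*=1-2\eps$, and define the compact set $\cY=\{Q_p:p\le r_*\}$.

\begin{lemma}\label{lem:minimizer}
Given $C$ and $\eta$, there are $\eps,\eta_1>0$ with the following property. Let $\psi\in\cC(C)$ satisfy $\min_\cY U_\psi^+\ge-C$. Let $q\in\cY$ be regular, with $U^+_\psi(q)\le\min_\cY U^+_\psi+\eta_1$. Then $E_\psi(q)-\eps\|q\|_1\ge-\eta$.
\end{lemma}

\begin{proof}
\emph{Stationarity.} For any regular $q$, put $p^\sharp=(\bar p-2\eps)_+$, so that $Q_{p^\sharp}\in\cY$. Apply \eqref{eq:super} with $q'=Q_{p^\sharp}$, which vanishes wherever $p^\sharp$ does. This yields
\begin{equation}\label{eq:bregman}
U_\psi^+(q)-U_\psi^+(Q_{p^\sharp})\ge\cS(p^\sharp)-\half\la p^\sharp,q\ra-\psi_0(q)\ge0 .
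\end{equation}
Hence a minimizer $q^*=Q_{p^*}$ of $U^+_\psi$ on $\cY$ is also a minimizer on $\cQ$. If regular paths converge to $q^*$, the middle term of \eqref{eq:bregman} tends to zero. By uniqueness in \eqref{eq:sphere}, their paths $p^\sharp$ then converge to $p^*$. The same holds if $\psi$ also varies and converges.

\emph{A bound on minimizers.} We show that $1-p^*(1)\ge e^{-4C}$ for every $\eps$. Let $q=Q_p$ be smooth and regular, and put $\dot q(u)=2q(u)+uq'(u)$. The identity $\chi_p(p(u))=1-P(u)-up(u)$ gives
\[
\psi_0(q)=\half\log(1-p(1))+\half q(1)-\half\la p,\dot q\ra .
\]
By \eqref{eq:pbar} we have $p^\sharp(1)\le\min_ip_i(1)$. Subtract the last display from Lemma~\ref{lem:overlap}(c) at $u=1$, and use \eqref{eq:pbar} again. We find
\begin{equation}\label{eq:entropy}
U_\psi^+(q)\le C+\log(1-p^\sharp(1))-\half\log(1-p(1))+\Big[\eps\|\dot q\|_1-\half\la\bar p-p,\dot q\ra\Big].
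\end{equation}
For $s\le1$ let $q^s(u)=s^2q(su)$. For almost every $s$, the bracket evaluated at $q^s$ equals $s\,\partial_sU_\psi^+(q^s)$.

Choose smooth regular paths $q_j$ with $\|q_j-q^*\|_1\le j^{-2}$ and $q_j(1)\to q^*(1)$. Since $q^*$ is a global minimizer, $U^+_\psi(q_j)-U_\psi^+(q_j^{1-1/j})\le O(j^{-2})$. So the bracket is at most $O(1/j)$ at $q_j^{s_j}$ for some $s_j\in[1-1/j,1]$. These paths converge to $q^*$. Along them, $\liminf p^\sharp(1)\ge p^*(1)$ by the first step, and $\limsup p(1)\le p^*(1)$ by the second formula in \eqref{eq:local}. Thus \eqref{eq:entropy} gives
\[
-C\le U_\psi^+(q^*)\le C+\half\log(1-p^*(1)).
\]

\emph{Conclusion.} Suppose the lemma fails. Fix $\eps$, and take counterexamples with $\eta_1\to0$. Their paths $p_i$ stay away from $1$ by Lemma~\ref{lem:overlap}(c). A subsequence converges to $(\psi,q^*,\bp)$, where $q^*=Q_{p^*}$ is a minimizer and
\[
p^*=(\bar p-2\eps)_+,\qquad Q_{p_1}+Q_{p_2}-q^*\in\cQ,\qquad E(\bp,q^*)-\eps\|q^*\|_1\le-\eta .
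\]
The previous step bounds $q^*$ uniformly in $\eps$. Passing to the limit in Lemma~\ref{lem:overlap}(c) at continuity points $u<1$ then bounds $p_i(1)$ away from $1$, also uniformly in $\eps$. So we can let $\eps\to0$ along a subsequence. In the limit $p^*=p^\wedge$ and $E\le-\eta$, contradicting Lemma~\ref{lem:sign}(b).
\end{proof}

The second fact is that $U^+_\mu$ is convex in the variable $y=1/\chi_p$. We use the method of Auffinger and Chen \cite{AC}. This reciprocal variable also appears in the work of Montanari and Zhou \cite{MZ}.

Take $p^1,\dots,p^l\le r_*$ whose distribution functions are smooth diffeomorphisms $[0,r_*]\to[0,1]$. For $\lambda$ in the probability simplex, let $y_\lambda=\sum_j\lambda_j/\chi_{p^j}$ on $[0,r_*]$. The weighted harmonic mean is concave and increasing in its arguments, so $(1/y_\lambda)''<0$. The boundary conditions $\chi'(0)=0$, $\chi'(r_*)=-1$ and $\chi(r_*)=1-r_*$ are also preserved. Hence $1/y_\lambda=\chi_p$ for a path $p$ of the same type. Let $q_\lambda=Q_p\in\cY$. Then $q_\lambda(u)$ is smooth in $(\lambda,u)$, and the paths $q_\lambda$ are $c$-regular for a common $c$.

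\begin{lemma}\label{lem:convex}
For every nonzero finite measure $\mu$ on $\bbS_n^2$, the function $\lambda\mapsto U^+_\mu(q_\lambda)$ is convex.
\end{lemma}

\begin{proof}
Write $y=y_\lambda$, and change time in (F4) by $u=\zeta_p(r)$. Splits correspond to $\mathrm dq_i=w_i(r)y^2\de r$ with $w_1+w_2=1$ and $w_i\ge\eps$. Note that $\zeta_py^2=y'$. The control representation of \cite[Theorem 3]{AC}, whose proof by It\^o's formula works in any dimension, gives
\[
n\bar\psi_\mu(q_\lambda)+\frac n2\int y^2
=\sup_{w,v}\E\Big[\phi\Big(\Big(\int\sqrt{w_i}\,y\de B_i+\int w_iv_iy'\de r\Big)_{i=1,2}\Big)-\frac12\sum_i\int w_i|v_i|^2y'\de r\Big].
\]
The integrals are over $[0,r_*]$, and $v$ ranges over bounded progressively measurable controls. For fixed $(w,v)$ the right side is convex in $y$, because $\phi$ is convex. So the supremum is convex. By \eqref{eq:local}, $\psi_0(q_\lambda)+\half\int y^2$ equals $\half\int y$ plus a constant. Finally $\|q_\lambda\|_1=\int(y^2-y')$ is convex in $y$.
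\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}(b)]
Let $v=\inf_\cP\{\cS+R_{\psi_1}+R_{\psi_2}\}$, which we may assume is finite. Fix $\eta\in(0,1)$ and $\tau$, and put $C=(2L+|v|+6)/\tau$. Take $\eps$ and $\eta_1\le\eta$ from Lemma~\ref{lem:minimizer}. Choose $p^1,\dots,p^l$ as above so that the $Q_{p^j}$ form an $\eta_1/4$-net of $\cY$. Choose $\gamma>0$ with $\gamma\log l\le\eta_1/2$, and define
\[
A_\psi(\lambda)=U_\psi^+(q_\lambda)+b(\lambda),\qquad b(\lambda)=\gamma\sum_j\lambda_j\log(l\lambda_j),\qquad V_\psi=\min_\lambda A_\psi(\lambda).
\]
Since $U^+_\psi$ is $2$-Lipschitz and $0\in\cY$,
\begin{equation}\label{eq:V}
\min_\cY U_\psi^+\le V_\psi\le\min_\cY U_\psi^++\eta_1\le\psi(0)+\eta_1 .
\end{equation}

\emph{The initial value.} Let $\psi(\bq)=\psi_1(q_1)+\psi_2(q_2)$, and let $q$ be regular. By Lemma~\ref{lem:overlap}(a) and \eqref{eq:pbar},
\[
\bar\psi(q)=\sum_i(\cS+R_{\psi_i})(p_i)-\half\la\bar p,q\ra\ge\sum_i(\cS+R_{\psi_i})(p^\wedge)-\half\la p^\wedge,q\ra-\eps\|q\|_1 .
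\]
Using $p^\wedge$ in \eqref{eq:sphere} gives $U^+_\psi(q)\ge v$. Hence $V_{\mu\otimes\nu}\ge v-o(1)$.

\emph{Behavior near a minimizer.} Let $\psi\in\cC(C)$, and let $\lambda^*$ minimize $A_\psi$. The function $U^+_\psi(q_\lambda)$ is uniformly Lipschitz in $\lambda$, while $b$ has infinite slope at the boundary of the simplex. So $\lambda^*$ stays a fixed distance from that boundary. Moreover $\bar\psi$ is concave and Lipschitz, while $q_\lambda$ and $\psi_0(q_\lambda)$ are smooth in $\lambda$. Hence the symmetric second differences of $A_\psi$ at $\lambda^*$ are at most quadratic. Since $\lambda^*$ is a minimizer, it follows that
\begin{equation}\label{eq:quadratic}
A_\psi(\lambda)\le V_\psi+K|\lambda-\lambda^*|^2
\end{equation}
in a ball of fixed radius around $\lambda^*$, with $K$ independent of $\psi$.

\emph{One round.} Choose $\eta_2>0$ with $(3+(K+4)^2/\gamma)\eta_2\le\eta$. Apply Lemma~\ref{lem:block} with accuracy $\eta_2$, and form rounds as in the proof of part (a). Suppose that the current measure $\mu$ has profile within $\kappa$ of $\psi\in\cC(C)$, and that $V_\mu\ge2-C$. We take $\kappa$ small enough that $|V_\mu-V_\psi|\le\eta_2\delta$. With high probability, the measure $\mu'$ after the round satisfies
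\[
|(1-\delta)A_{\mu'}-A_\psi-\delta e|\le\eta_2\delta,\qquad e(\lambda)=E_\psi(q_\lambda)-\eps\|q_\lambda\|_1-b(\lambda).
\]
By \eqref{eq:V} and Lemma~\ref{lem:minimizer}, $e(\lambda^*)\ge-2\eta$. The functions $e$ are equicontinuous as $\psi$ ranges over $\cC(C)$.

Split $\mu'$ by Lemma~\ref{lem:split}. By (F3), some piece $\mu''$ has $A_{\mu''}(\lambda^*)=A_{\mu'}(\lambda^*)-o(1)$. Also $A_{\mu''}\le A_{\mu'}$ everywhere. Put $A'=(1-\delta)A_{\mu''}-\delta e(\lambda^*)$. For small $\delta$, \eqref{eq:quadratic} gives
\[
A'(\lambda^*)\ge V_\psi-2\eta_2\delta,\qquad A'(\lambda)\le V_\psi+(K+2)\eta_2\delta\quad\text{if }|\lambda-\lambda^*|\le\sqrt{\eta_2\delta}.
\]
By Lemma~\ref{lem:convex}, $A'$ is $\gamma/2$-strongly convex. The two bounds show that its subgradients at $\lambda^*$ have norm at most $(K+4)\sqrt{\eta_2\delta}$. Therefore $\min A'\ge A'(\lambda^*)-(K+4)^2\eta_2\delta/\gamma$, and so
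\begin{equation}\label{eq:round}
(1-\delta)V_{\mu''}\ge V_\mu-3\eta\delta .
\end{equation}

\emph{Iteration.} We continue from $\mu''$. The quantities $\delta n$ sum to at most $N$ over all rounds. So \eqref{eq:round} gives $nV_\mu\ge N(v-3\eta-o(1))$ at every stage. As $n\ge\tau N$, this keeps $V_\mu\ge2-C$. By \eqref{eq:V}, the selected piece has mass at least $e^{-Cn}$. Its profile is thus again within $\kappa$ of $\cC(C)$, and the next round can proceed. At the end, \eqref{eq:V} yields
\[
\log|T^J(\mu\otimes\nu)|\ge N(v-4\eta-o(1))
\]
for the original measures $\mu,\nu$, with high probability. Since $\eta$ was arbitrary, the proof is complete.
\end{proof}

\end{document}
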